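# Inversion-Free Natural Gradient Descent on Wasserstein Space: Global Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for variational Bayes usually concern a fixed parametric family, and are usually local unless the target is log-concave. Draca, Matsubara and Tran (2026) proposed extending their inversion-free natural gradient method to Wasserstein space, where no family is fixed. We construct such an extension and prove that it converges to the target itself. Each iteration draws two points from the current approximation $q_s$, evaluates the unnormalised target there, and adds one explicit layer to a normalising flow. For every target $\pi$ on the $d$-torus with $\log\pi\in C^m$, $m>0$, and from every initial flow, we show that $\|\log(q_s/\pi)\|_\infty=O((\log s/s)^{m/d})$ almost surely. No convexity is assumed, and the tuning uses only an upper bound on $m$. The rate, including its logarithm, is optimal among methods that evaluate the target at their own draws. The resulting Kullback–Leibler rate is minimax among all algorithms, up to logarithmic factors. A variant converges for posteriors on $\mathbb R^d$, including those with disconnected support.

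## 1 Introduction

Variational Bayes approximates a density $\pi$, known up to a constant, by minimising $\mathrm{KL}(q\|\pi)$ over a family of tractable densities (Blei et al., 2017). It can fail because the family is too small, or because the optimiser stops at a poor solution, such as one that omits a mode. Normalising flows (Rezende and Mohamed, 2015) address the first problem. Their training objective is non-convex, and the second problem remains.

The natural gradient (Amari, 1998) is a candidate remedy. Over the space of all densities its exact flow converges exponentially without any convexity of the target (Lu et al., 2019, 2023). The difficulty is to realise this flow with densities that can be sampled, using finitely many evaluations of the target.

For finite-dimensional Riemannian parameter spaces, Draca, Matsubara and Tran (2026) give a stochastic natural gradient method that never inverts the Fisher information, building on Amari et al. (2000) and Godichon-Baggioni et al. (2024). They carry an average of score outer products between tangent spaces, and obtain rates near a non-degenerate minimiser. They close by suggesting a non-parametric version on Wasserstein space. Three obstacles arise there. The Fisher operator is unbounded, and individual scores are not tangent vectors. The objective is not geodesically convex for multimodal targets. Finally, a long composition of maps can compress the remaining error into regions too thin for later updates to detect.

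This paper gives a non-parametric method and a global analysis. Writing $q_s$ for the approximation after $s$ iterations, we prove the following.

- If $\log\pi\in C^m$, then from any initialisation $\|\log(q_s/\pi)\|_\infty=O((\log s/s)^{m/d})$ almost surely. Both Kullback–Leibler divergences are $O((\log s/s)^{2m/d})$, and the flow converges to an exact transport map (Theorem 5.4).
- No method that evaluates the target at its own draws improves the first rate. No method of any kind improves the second by more than a logarithmic factor (Theorem 5.5).
- With a vanishing floor added to the target, the method converges for densities with zeros, and hence for a wide class of posteriors on $\mathbb R^d$ (Theorem 6.1).

Comparable accuracy can be obtained by interpolating $\log\pi$ on a grid. What is new is that stochastic gradient training of a deep flow attains it, using the ordinary variational objective and its own samples. We know of no earlier global convergence rate for such training on general multimodal targets. The results concern fixed dimension and large $s$, and the constants may be very large.

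Section 2 fixes notation and reviews earlier work. Section 3 computes the natural gradient, and Section 4 presents the algorithm. Section 5 states the main results, Section 6 treats posteriors on $\mathbb R^d$, and Section 7 concludes. The proofs of the main results are in the Supplementary Material.

## 2 Background

### 2.1 Notation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ carry the uniform probability measure. We identify functions on $\mathbb T$ with periodic functions, and write $|z|$ for the distance from $z$ to $0$. The supremum norm is $\|\cdot\|$, and derivatives $D^rf$ are measured in the operator norm of multilinear maps. Put
$$\operatorname{osc}f=\max f-\min f,\qquad \omega(f,t)=\sup_{|x-y|\le t}|f(x)-f(y)|.$$
For $m=r+\sigma$, with $r\ge0$ an integer and $\sigma\in(0,1]$, the space $C^m$ consists of functions whose derivatives of order $r$ are $\sigma$-Hölder.

### 2.2 Variational Bayes with flows

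The target is $\pi=\bar\pi/\mathcal Z$, where $\bar\pi$ can be evaluated and $\mathcal Z$ is unknown. The parameter space $\mathcal M$ is the group of smooth orientation-preserving diffeomorphisms of $\mathbb T$. For $\theta\in\mathcal M$, let $q_\theta$ be the density of $\theta(Z)$ with $Z$ uniform. Every smooth positive density has this form (Moser, 1965), and the map $\theta\mapsto q_\theta$ underlies the Riemannian description of Wasserstein space (Otto, 2001).

Define the *residual*
$$h_\theta(z)=\log\bar\pi(\theta(z))+\log\det D\theta(z)=\log\frac{\bar\pi}{q_\theta}(\theta(z)).\tag{2.1}$$
The negative evidence lower bound is $\mathcal L(\theta)=-\int h_\theta=\mathrm{KL}(q_\theta\|\pi)-\log\mathcal Z$. We have
$$\|\log(q_\theta/\pi)\|\le\operatorname{osc}h_\theta,\qquad \max\{\mathrm{KL}(q_\theta\|\pi),\mathrm{KL}(\pi\|q_\theta)\}\le\tfrac18(\operatorname{osc}h_\theta)^2.\tag{2.2}$$
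The first bound holds because both densities integrate to one. The second is Hoeffding's lemma.

### 2.3 Earlier work

The natural gradient flow over all densities is called the Fisher–Rao flow. It has been approximated by birth–death particles (Lu et al., 2019), Gaussian mixtures (Chen et al., 2024), and kernel transport with a linear solve at each step (Maurais and Marzouk, 2024; Nüsken, 2024). Duan et al. (2026) prove exponential convergence of an exact Wasserstein–Fisher–Rao proximal scheme, and implement it with reweighted flows. The exponential rates in these works concern idealised dynamics.

Greedy composition of simple maps goes back at least to Tabak and Turner (2013). It includes Stein variational gradient descent (Liu and Wang, 2016) and lazy maps (Brennan et al., 2020). Statistical rates for transport estimators are known for global minimisers of the training objective (Irons et al., 2022; Wang and Marzouk, 2022). Optimisation guarantees are known for structured maps and log-concave targets; see Ghafourpour et al. (2026). Rates obtainable by direct approximation of the target are studied by Novak (1988) and Holzmüller and Bach (2023).

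We use several existing ideas.

- The Fisher metric lifts to the form $\int(\operatorname{div}\xi)^2$ on the diffeomorphism group (Khesin et al., 2013). Bauer, Joshi and Modin (2015) use this to compute transport maps by deterministic Poisson solves.
- Differences of residuals give a score-function gradient whose variance vanishes at the optimum (see Richter et al., 2020).
- Smoothing the updates with a growing frequency cutoff is the device of Nash–Moser iteration (Moser, 1966).
- Without noise, cutoff or clipping, our dynamics resemble Coulomb gradient flows, which obey a maximum principle (Chizat et al., 2026). The cutoff and the noise destroy the exact maximum principle, and much of our proof recovers an approximate one.

## 3 Natural Gradient on Wasserstein Space

We represent a tangent vector at $\theta$ by a vector field $\xi$ on the latent torus, with retraction
$$\mathcal R_\theta(\xi)=\theta\circ(\mathrm{id}+\xi).$$
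Divergence-free fields do not change $q_\theta$ to first order, so we restrict to gradient fields. The baseline metric is $\int|\xi|^2$. This is the Wasserstein metric at $q_\theta$ when ground distance is measured in latent coordinates.

The vector transport keeps $\xi$ fixed. In the sample space, it pushes velocity fields forward along the flow. We use it in place of Levi-Civita parallel transport for the following reason.

**Lemma 3.1.** *At every $\theta\in\mathcal M$, the score of the observation $\theta(z)$ in direction $\xi$ is $-\operatorname{div}\xi(z)$. The Fisher metric and the natural gradient are*
$$F_\theta[\xi,\xi']=\int\operatorname{div}\xi\,\operatorname{div}\xi',\qquad \nabla^{\rm nat}\mathcal L(\theta)=\nabla\Delta^{-1}\Big(h_\theta-\int h_\theta\Big).\tag{3.1}$$

*Proof.* By change of variables,
$$q_{\mathcal R_\theta(t\xi)}(\theta(z))=q_\theta(\theta(z))\det D\big[(\mathrm{id}+t\xi)^{-1}\big](z).$$
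Differentiating the logarithm at $t=0$ gives the score, and hence $F_\theta$. The score-function identity gives $D\mathcal L(\theta)[\xi]=\int h_\theta\operatorname{div}\xi$. This equals $F_\theta[\zeta,\xi]$ when $\operatorname{div}\zeta=h_\theta-\int h_\theta$. ∎

Transported scores are therefore independent and identically distributed, whatever path the iterates take. On any finite set of Fourier modes, the running Fisher average of Draca et al. (2026) converges to $-\Delta$. We may replace that average by its limit, whose inverse is explicit.

## 4 Inversion-Free Wasserstein Natural Gradient

### 4.1 Stochastic natural gradient

Fix a real even Schwartz function $\kappa$ on $\mathbb R^d$ whose Fourier transform is compactly supported and equals one near the origin. For a resolution $N$, define
$$K_N(z)=\sum_{\nu\in\mathbb Z^d}N^d\kappa(N(z+\nu)),\qquad \Gamma_N=\nabla\Delta^{-1}(K_N-1).\tag{4.1}$$
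Both are explicit trigonometric polynomials, independent of the target. For independent uniform $Z,Z'$,
$$\mathbb E\big[(h_\theta(Z)-h_\theta(Z'))\,\Gamma_N(\cdot-Z)\big]=K_N*\nabla^{\rm nat}\mathcal L(\theta).$$
Two evaluations of the residual thus give an unbiased estimate of the smoothed natural gradient.

### 4.2 Natural gradient step

The algorithm runs in epochs of increasing resolution. The scalar weight in each update is softly clipped by $\psi_\epsilon(x)=\epsilon\tanh(x/\epsilon)$.

> **Algorithm 1.** Start from any $\theta^{(0)}\in\mathcal M$, with $s=0$. In epoch $j=1,2,\dots$, repeat the following $n_j$ times.
>
> 1. Draw independent uniform $Z,Z'\in\mathbb T$.
> 2. Set $w=\psi_{\epsilon_j}\big(h_{\theta^{(s)}}(Z)-h_{\theta^{(s)}}(Z')\big)$.
> 3. Set $\theta^{(s+1)}=\theta^{(s)}\circ\big(\mathrm{id}-\tau_jw\,\Gamma_{N_j}(\cdot-Z)\big)$, and increase $s$ by one.

We write $q_s=q_{\theta^{(s)}}$. Iteration $s$ needs two forward passes through $s$ layers and two values of $\bar\pi$. It solves no Fisher system, inverts no layer, and uses no derivative of the target.

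## 5 Convergence Analysis

Fix $M>0$, the largest smoothness to which the method is to adapt.

**Assumption 5.1.** The target satisfies $\log\pi\in C^m$ for some $m\in(0,M]$.

The value of $m$ need not be known. The number of modes and the heights of the barriers between them are unrestricted.

**Assumption 5.2.** The clipping levels $\epsilon_j\in(0,1]$ satisfy $\sum_j\epsilon_j=\infty$, $j\epsilon_j\to0$ and $\epsilon_{j+1}/\epsilon_j\to1$.

An example is $\epsilon_j=1/(j\log(j+2))$. The first condition lets the algorithm remove an arbitrarily large initial error. The second makes the distortion of the flow grow more slowly than the resolution.

**Assumption 5.3.** With $T=4(M+1)\log\Lambda$,
$$N_j=\Lambda^j,\qquad n_j=\lceil AjN_j^d\rceil,\qquad \tau_j=T/n_j,$$
where $\Lambda\ge\Lambda_0(d,\kappa,M)$ and $A\ge A_0(d,\kappa,M,\Lambda)$.

The thresholds $\Lambda_0$ and $A_0$ are fixed in the proof and do not involve the target. They ensure that every layer is a diffeomorphism. At iteration $s$, the step size is of order $1/s$ and the resolution is of order $(s/\log s)^{1/d}$.

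**Theorem 5.4.** *Suppose Assumptions 5.1–5.3 hold, and let $\theta^{(0)}\in\mathcal M$ be arbitrary. Almost surely,*
$$\Big\|\log\frac{q_s}{\pi}\Big\|=O\bigg(\Big(\frac{\log s}{s}\Big)^{m/d}\bigg),\qquad \mathrm{KL}(q_s\|\pi)+\mathrm{KL}(\pi\|q_s)=O\bigg(\Big(\frac{\log s}{s}\Big)^{2m/d}\bigg),\tag{5.1}$$
*and $\theta^{(s)}$ converges, uniformly together with its first derivatives, to a diffeomorphism that transports the uniform distribution to $\pi$.*

*The bounds are uniform over Hölder balls. For every $B>0$ and $p\in(0,1)$ there is a constant $R$ such that, for every target with $\|\log\pi\|_{C^m}\le B$, with probability at least $1-p$ both bounds hold for all $s\ge2$ with implied constant $R$.*

The first bound controls the relative error in the probability of every set, so every mode eventually receives its correct mass. For $m>d/2$ the divergence decays faster than $1/s$. This is possible because the gradient noise shrinks with the residual.

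The proof is in Appendices A–C. By Lemma 3.1, the natural gradient has one more derivative than the residual. Clipping the weights therefore makes each epoch nearly an isometry, even far from the target. Errors created in earlier epochs then remain smooth at the current resolution, and the residual obeys an approximate maximum principle. Its oscillation falls by a multiple of $\epsilon_j$ per epoch until it reaches the clipping level, and geometrically thereafter.

We next show that the rates cannot be improved. Call a method *self-sampling* if it produces continuous positive densities $q_0,q_1,\dots$ as follows. At iteration $s$ it draws a fixed number $B_0\ge1$ of independent points from $q_s$, and observes $\bar\pi$ and any available derivatives there. It then computes $q_{s+1}$ from everything observed so far and from independent randomness. This class contains Algorithm 1 and the usual fixed-batch score-function and reparameterisation methods for flows.

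**Theorem 5.5.** *Let $m>0$.*

*(a) For every self-sampling method there is a target with $\log\pi\in C^m$ for which, almost surely,*
$$\limsup_{s\to\infty}\,(s/\log s)^{m/d}\,\|\log(q_s/\pi)\|>0.$$

*(b) For every $B>0$ there is $c>0$ with the following property. If a randomised algorithm returns a density $\hat q$ after observing $\bar\pi$ and its derivatives at $s$ adaptively chosen points, then $\mathbb E\,\mathrm{KL}(\hat q\|\pi)\ge cs^{-2m/d}$ for some target with $\|\log\pi\|_{C^m}\le B$.*

The proof is in Appendix D. Part (b) uses a classical argument (see Novak, 1988). Part (a) adapts the empty-cell obstruction for independent random designs (Bauer, Devroye, Kohler, Krzyżak and Walk, 2017).

The training draws also estimate the evidence. Let $Y_i=\theta^{(i)}(Z)$ be the first point drawn at iteration $i$.

**Corollary 5.6.** *Under the assumptions of Theorem 5.4, the estimator $\hat{\mathcal Z}_s=s^{-1}\sum_{i=s}^{2s-1}\bar\pi(Y_i)/q_i(Y_i)$ is unbiased, and almost surely*
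$$|\hat{\mathcal Z}_s/\mathcal Z-1|=O\big((\log s/s)^{1/2+m/d}\big).$$

The exponent $1/2+m/d$ is Bakhvalov's optimal exponent for randomised integration over $C^m$ (see Novak, 1988). The proof is in Appendix E.

## 6 Example: Posteriors on $\mathbb R^d$

Map $\mathbb R^d$ onto $(0,1)^d\subset\mathbb T$ by applying the Cauchy distribution function to each coordinate. Up to a constant, this multiplies a density by $\prod_i(1+y_i^2)$. Suppose the density has continuous derivatives up to order $r\ge1$, and that it and these derivatives decay faster than every polynomial. Then the transformed density, extended by zero, lies in $C^r(\mathbb T)$.

This holds for every $r$ for logistic regression and for sigmoid neural network classifiers, both with Gaussian priors. The transformed density has zeros, so Assumption 5.1 fails. Adding a floor restores convergence.

**Theorem 6.1.** *Let $\bar\pi\ge0$ belong to $C^m(\mathbb T)$ for some $m>0$, with $\mathcal Z>0$. Under Assumptions 5.2 and 5.3, run epoch $j$ of Algorithm 1 on the target $\bar\pi+\eta_j$, where $\eta_j=(1+\sum_{i\le j}\epsilon_i)^{-1}$. Then, from any initial flow,*
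$$\sup\pi/q_s\to1\qquad\text{almost surely}.$$
*In particular $\mathrm{KL}(\pi\|q_s)\to0$, and $q_s\to\pi$ in total variation.*

The proof is in Appendix E. The conclusions are invariant under the change of variables back to $\mathbb R^d$, and the support of $\pi$ may be disconnected.

*Remark 6.2.* Theorem 6.1 gives no rate, but a rate is available after thinning. Run Algorithm 1 on the fixed target $\bar\pi+1$, and retain a draw $Y\sim q_s$ with probability $\bar\pi(Y)/(\bar\pi(Y)+1)$. On $\{\pi>0\}$, the log-ratio of the retained density to $\pi$ differs from $\log(q_s/(\bar\pi+1))$ by a constant. For $m\le M$ the retained density therefore satisfies (5.1) on that set.

## 7 Conclusion

Inversion-free natural gradient descent extends to Wasserstein space when tangent vectors are transported by the flow itself. The resulting method converges to every positive Hölder target on the torus from every initialisation. It adapts to unknown smoothness and attains the best almost-sure rate available to a self-sampling method.

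The length of the initial phase remains open. Our proof removes the initial error only as fast as $\sum_j\epsilon_j$ diverges, so the constant $R$ depends very badly on $\operatorname{osc}\log\pi$. We do not claim a finite-time advantage over Markov chain methods. By Theorem 5.5, avoiding the dimension in the exponent would require structural assumptions beyond smoothness.

---

# Supplementary Material

Put $C_0=\int|\kappa|$, and fix an integer
$$k>4C_0(M+1)+2M.$$
In Appendices A–C, the constants $C$ and $c$ depend only on $d$, $\kappa$ and $k$. They do not depend on $\Lambda$, $A$, the epoch or the target. We choose $\Lambda\ge4$ first, in Section C.3, and then $A$, in Lemma B.1.

## A Helpful Results

For $N\ge4$ let $\rho(z)=(N^{-1}+|z|)^{-1}$. Then
$$\rho\le N,\qquad\int\rho^d\le C\log N,\qquad\int\rho^{d+1}\le CN,\qquad \rho(z')\le2\rho(z)\ \text{ if }|z-z'|\le1/N.\tag{A.1}$$

**Lemma A.1.** *We have $|\Gamma_N|\le C\min\{\rho^d,N^{d-1}\log N\}$, and $|D^r\Gamma_N|\le C\rho^{d+r-1}$ for $1\le r\le k+1$.*

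*Proof.* For $r\ge0$, the Fourier coefficient of $D^r\Gamma_N$ at $\nu\ne0$ is $\hat\kappa(\nu/N)$ times a smooth function homogeneous of degree $r-1$. Split it by a smooth dyadic partition into pieces with $|\nu|\asymp2^i$, where $1\le2^i\le CN$. The $i$-th symbol is $2^{i(r-1)}\sigma_i(2^{-i}\nu)$, with the $\sigma_i$ in a bounded subset of $C_c^\infty$. By Poisson summation, the $i$-th piece is at most
$$C\,2^{i(d+r-1)}(1+2^i|z|)^{-d-r-1}.$$
Summing over $i$ gives each bound. ∎

**Lemma A.2 (one layer).** *If $|\lambda|N^d\log N\le c$, then $\mathrm{id}-\lambda\Gamma_N$ is a diffeomorphism. Its inverse $\Phi=\mathrm{id}+\Xi_\lambda$ satisfies*
$$|\Xi_\lambda|\le C|\lambda|\rho^d,\qquad |D^r\Xi_\lambda|\le C|\lambda|\rho^{d+r-1}\quad(1\le r\le k+1),\tag{A.2}$$
$$|\log\det D\Phi-\lambda(K_N-1)|\le C\lambda^2N^{d-1}(\log N)\,\rho^{d+1}.\tag{A.3}$$

*Proof.* For small $c$ we have $\|\lambda D\Gamma_N\|\le1/2$, which gives invertibility. Also $\Xi_\lambda=\lambda\Gamma_N\circ\Phi$, so
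$$\|\Xi_\lambda\|\le C|\lambda|N^{d-1}\log N\le1/N.$$
By (A.1), $\rho\le2\rho(z)$ on the segment from $z$ to $\Phi(z)$. This proves the bound on $\Xi_\lambda$. The case $r=1$ follows from $D\Phi=(I-\lambda D\Gamma_N\circ\Phi)^{-1}$.

For $r\ge2$, the chain rule expresses $(I-\lambda D\Gamma_N\circ\Phi)D^r\Phi$ as a finite sum of terms
$$\lambda(D^i\Gamma_N\circ\Phi)[D^{r_1}\Phi,\dots,D^{r_i}\Phi],\qquad i\ge2,\quad r_1+\dots+r_i=r.$$
By induction $|D^{r_a}\Phi|\le C\rho^{r_a-1}$. Each term is therefore at most $C|\lambda|\rho^{d+r-1}$.

Finally, $\operatorname{div}\Gamma_N=K_N-1$ gives $\log\det D\Phi=\lambda(K_N-1)\circ\Phi+O(\lambda^2\rho^{2d})$. Now (A.3) follows from $|K_N\circ\Phi-K_N|\le C\|\Xi_\lambda\|\rho^{d+1}$ and $\rho^{2d}\le N^{d-1}\rho^{d+1}$. ∎

To measure roughness at scale $1/L$, we use the Peetre functional
$$\mathcal K_r(f,L)=\inf_{g\in C^\infty}\big\{\|f-g\|+L^{-r}\|D^rg\|\big\}.$$
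It is subadditive in $f$, and $\omega(f,1/L)\le2\mathcal K_1(f,L)$.

**Lemma A.3.** *Let $L\ge1$ and $1\le r\le k$.*

*(a) $\|K_N*f\|\le C_0\|f\|$ and $\|f-K_N*f\|\le CN^{-k}\|D^kf\|$.*

*(b) If $\Psi-\mathrm{id}$ is periodic and $\|D\Psi-I\|\le\delta\le1/2$, then*
$$\|(K_N*(f\circ\Psi^{-1}))\circ\Psi-K_N*f\|\le C\delta\|f\|.$$

*(c) If $0<\mu\le r$, then $\mathcal K_r(f,L)\le C\|f\|_{C^\mu}L^{-\mu}$.*

*(d) $L^{-r}\|D^rg\|\le C\{\omega(g,1/L)+L^{-k}\|D^kg\|\}$.*

*Proof.* The function $\kappa$ has integral one, and all its higher moments vanish. Taylor's formula gives (a). It also gives (c) with $g=K_L*f$, since $D^r\kappa$ annihilates polynomials of degree below $r$.

For (b), the difference at $x$ equals
$$\int_{\mathbb R^d}N^d\big[\kappa(N(\Psi x-\Psi y))\det D\Psi(y)-\kappa(N(x-y))\big]f(y)\,dy.$$
In Euclidean norm, $|\Psi x-\Psi y-(x-y)|\le\delta|x-y|$. The bracket is therefore at most $C\delta(1+N|x-y|)^{-d-1}$.

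For (d), consider the Taylor polynomial of degree $k-1$ of $y\mapsto g(x+y/L)-g(x)$. On the unit ball it is bounded by $\omega(g,1/L)+L^{-k}\|D^kg\|$. Equivalence of norms on polynomials bounds its coefficients. ∎

## B Bounds for One Epoch

Fix an epoch $j$. Omit $j$ from $N,n,\tau,\epsilon$, and write $K=K_N$. Let $\theta_0,\dots,\theta_n$ be the iterates in this epoch, and let $Z_i,w_i$ be the centres and weights of its layers. We have
$$\tau N^d\log N\le T\log\Lambda/A.\tag{B.1}$$
For large $A$, Lemma A.2 therefore applies to every layer, and $\tau\le1$.

Write $\theta_l=\theta_0\circ\Psi_l^{-1}$. Then $\Psi_0=\mathrm{id}$ and
$$\Psi_{i+1}(x)=\Psi_i(x)+\Xi_{\tau w_i}(W_i(x)),\qquad W_i(x):=\Psi_i(x)-Z_i.$$
In the coordinates of the start of the epoch, the residual is
$$H_l:=h_{\theta_l}\circ\Psi_l=H_0-\log\det D\Psi_l.$$
Define
$$U_l(y)=\int\psi_\epsilon(y-h_{\theta_l}(z))\,dz,\qquad \hat a=\max_{l\le n}\operatorname{osc}H_l,\qquad b=\max\{N^{-M},\min(\epsilon,\hat a)\}.$$
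Then $|w_l|\le b$ and $\|U_l(H_l)\|\le b$. Assumption 5.2 gives $\epsilon_j=e^{-o(j)}$, so $b\le\epsilon$ for large $j$.

**Lemma B.1.** *Let $A$ be sufficiently large. For all $j$ beyond a deterministic index independent of the target, the following hold with probability at least $1-N^{-1}$, simultaneously for all $l\le n$:*
$$\|\Psi_l-\mathrm{id}\|+\|D\Psi_l-I\|\le\delta:=CTb\log N,\qquad \|D^r\Psi_l\|\le CTbN^{r-1}\quad(2\le r\le k+1),\tag{B.2}$$
$$\Big\|H_l-H_0+\tau\sum_{i<l}K*U_i(H_i)\Big\|\le\Lambda^{-k}b.\tag{B.3}$$

Since $j\epsilon_j\to0$, the quantity $\delta$ is bounded by a deterministic sequence tending to zero.

*Proof.* Let $\mathcal N\subset\mathbb T$ be an $N^{-d-2}$-net with at most $CN^{d(d+2)}$ points.

**Distortion.** For fixed $x$, the point $W_i(x)$ is uniform given the past. Hence $W_0(x),\dots,W_{n-1}(x)$ are independent and uniform. Both $\rho^d$ and $\rho^{d+1}/N$ take values in $[0,N^d]$. By (A.1) and the Chernoff bound, outside an event of probability $2|\mathcal N|e^{-Aj/3}$, every $x\in\mathcal N$ satisfies
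$$\tau\sum_{i<n}\rho^d(W_i(x))\le CT\log N,\qquad \tau\sum_{i<n}\rho^{d+1}(W_i(x))\le CTN.\tag{B.4}$$

Assume (B.4), and suppose that $\|D\Psi_i\|\le2$ for all $i<l$. Comparing any $x\in\mathbb T$ with its nearest net point and using (A.1), we obtain (B.4) for the sums over $i<l$ at $x$, with larger constants. Then (A.2) gives
$$\|\Psi_l-\mathrm{id}\|\le CTb\log N,\qquad \|D\Psi_l-I\|\le\exp(CTb\log N)-1.$$
For large $j$ this yields the first part of (B.2), and also $\|D\Psi_l\|\le2$. The induction on $l$ is complete.

For $r\ge2$ we induct on $r$. The bounds at lower orders and the chain rule give
$$|D^r\Psi_{i+1}|\le\big(1+C\tau b\rho^d(W_i)\big)|D^r\Psi_i|+C\tau bN^{r-2}\rho^{d+1}(W_i).$$
Iterating and using (B.4) proves the second part of (B.2).

**The residual.** By (A.3), (B.1) and (B.4),
$$H_0(x)-H_l(x)=\tau\sum_{i<l}w_i\{K(W_i(x))-1\}+O(Tb^2).\tag{B.5}$$
Put $u_i=U_i(h_{\theta_i})$. The conditional mean of $w_i$, given the past and $Z_i$, is $u_i(Z_i)$. Since $\psi_\epsilon$ is odd, $\int u_i=0$. Thus $w_i\{K(W_i(x))-1\}$ has conditional mean $(K*u_i)(\Psi_ix)$ given the past.

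The number $b$ depends on the whole epoch, so we work with deterministic levels $b'\in\{\epsilon,\epsilon/2,\epsilon/4,\dots\}\cap[N^{-M},\epsilon]$. For each level define the martingale
$$\Sigma_l^{b'}(x)=\tau\sum_{i<l}\mathbf 1\{\min(\epsilon,\operatorname{osc}H_i)\le b'\}\Big[w_i\{K(W_i(x))-1\}-(K*u_i)(\Psi_ix)\Big].$$
We have $\|K\|\le CN^d$ and $\int K^2\le CN^d$. The increments are therefore at most $I_*=CTb'/(Aj)$, and the conditional variances sum to at most $V_*=CT^2b'^2/(Aj)$.

Freedman's (1975) inequality bounds the probability that such a martingale ever exceeds $y$ in absolute value by $2\exp\{-y^2/(2V_*+2I_*y)\}$. Hence
$$\mathbb P\Big(\max_{l\le n}|\Sigma_l^{b'}(x)|>\tfrac14\Lambda^{-k}b'\Big)\le2\exp(-c\Lambda^{-2k}Aj/T^2).$$
Take a union bound over $\mathcal N$ and the at most $1+M\log_2N$ levels. Since $\log N=j\log\Lambda$, a large $A$ makes the total failure probability, including that of (B.4), at most $N^{-1}$.

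On the remaining event choose a level with $b\le b'\le2b$. All indicators then equal one. By (B.2), $\Sigma_l^{b'}$ has Lipschitz constant at most $CTbN^{d+1}$, so
$$\|\Sigma_l^{b'}\|\le\tfrac12\Lambda^{-k}b+CTb/N.$$
By Lemma A.3(b), replacing every $(K*u_i)\circ\Psi_i$ by $K*U_i(H_i)$ costs at most $CT\delta b$ in total. With (B.5), the left side of (B.3) is at most
$$\tfrac12\Lambda^{-k}b+CT(N^{-1}+b+\delta)\,b.$$
This proves (B.3) for large $j$. ∎

## C Proof of Theorem 5.4

The algorithm is unchanged when $\bar\pi$ is rescaled, so take $\bar\pi=\pi$. Fix $p$ and $B$. Choose $j_0$ so that the conclusions of Lemma B.1 hold for every $j\ge j_0$ with probability at least $1-p$. The rest of the argument is deterministic on this event.

We restore epoch subscripts to $\hat a_j,b_j,\delta_j$. Let $h_j$ be the residual at the start of epoch $j$, and set
$$a_j=\operatorname{osc}h_j,\qquad t_j=\mathcal K_k(h_j,N_j).$$
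Increasing $j_0$, we may assume for $j\ge j_0$ that $\epsilon_j\le\sqrt2\,\epsilon_{j+1}$ and that $\delta_j$ is as small as required below.

The letter $R$ denotes constants that may depend on the tuning and on $p,m,B,\theta^{(0)}$, but not otherwise on the target or on the outcome. The phrase "for large $j$" and the symbol $o(\cdot)$ are uniform in the same sense. All weights are bounded by one, so $\|h_j\|_{C^m}$ and $\hat a_j$ are bounded by such a constant for each fixed $j$.

### C.1 Earlier errors remain smooth

**Lemma C.1.** *There is $j_1\ge j_0$ such that, for $j\ge j_1$,*
$$\omega(h_j,1/N_{j-1})\le CTb_j,\tag{C.1}$$
$$t_j\le RP_jN_j^{-m}+CT\sum_{i=j_1}^{j-1}(2\Lambda^{-k})^{j-i}b_i,\qquad P_j:=\prod_{i=j_1}^{j-1}(1+C\delta_i).\tag{C.2}$$
*In particular, $t_j\le CT\Lambda^{-k}\epsilon_j$ for large $j$.*

*Proof.* Let $\Theta=\Psi_{n_i}^{-1}$ be the composition of the layers of epoch $i\ge j_0$. Then
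$$h_{i+1}=h_i\circ\Theta+\log\det D\Theta.$$
Differentiating $\Psi_{n_i}\circ\Theta=\mathrm{id}$ and using (B.2) gives $\|D\Theta-I\|\le2\delta_i$, and $\|D^r\Theta\|\le CTb_iN_i^{r-1}$ for $2\le r\le k+1$. Consequently
$$\|D^r\log\det D\Theta\|\le CTb_iN_i^r\qquad(1\le r\le k).$$

If $g$ approximates $h_i$, then $g\circ\Theta+\log\det D\Theta$ approximates $h_{i+1}$ with the same uniform error. Hence
$$\mathcal K_1(h_{i+1},L)\le(1+2\delta_i)\mathcal K_1(h_i,L)+CT\epsilon_iN_i/L.\tag{C.3}$$
Iterate this with $L=N_{j-1}$, using $1+2\delta_i\le\sqrt2$ and Lemma A.3(c):
$$\mathcal K_1(h_j,N_{j-1})\le Re^{o(j)}N_{j-1}^{-\min(m,1)}+CT\epsilon_j\sum_{i\ge0}(2/\Lambda)^i.$$
The first term is $o(\epsilon_j)$. Thus $\omega(h_j,1/N_{j-1})\le CT\epsilon_j\le1$ from some index $j_1$ on. This modulus is also at most $a_j$, which gives (C.1).

For $i\ge j_1$, the chain rule and Lemma A.3(d) give
$$\begin{aligned}\|D^k(g\circ\Theta)\|&\le(1+2\delta_i)^k\|D^kg\|+CTb_i\sum_{r=1}^{k-1}N_i^{k-r}\|D^rg\|\\&\le(1+C\delta_i)\|D^kg\|+CTb_iN_i^k\,\omega(g,1/N_i).\end{aligned}$$
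Here $\omega(g,1/N_i)\le1+2\|h_i-g\|$. For $L\ge N_i$ it follows that
$$\mathcal K_k(h_{i+1},L)\le(1+C\delta_i)\mathcal K_k(h_i,L)+CTb_i(N_i/L)^k.\tag{C.4}$$
Iterating with $L=N_j$, and using $1+C\delta_i\le2$ and Lemma A.3(c), proves (C.2). The last assertion follows from $P_j=e^{o(j)}$ and $b_i\le2^{j-i}\epsilon_j$. ∎

### C.2 An approximate maximum principle

Define
$$\phi_j(x)=\begin{cases}\Lambda^{-M-1}x,&0\le x\le2\epsilon_j,\\x-\epsilon_j,&x>2\epsilon_j.\end{cases}$$

**Lemma C.2.** *For large $j$,*
$$a_{j+1}\le\phi_j(a_j)+E_j,\qquad\hat a_j\le a_j+E_j,\qquad E_j:=CT^Ce^{C_0T}(t_j+\Lambda^{-k}b_j).\tag{C.5}$$

*Proof.* We use the notation of Appendix B. Put $t'=t_j+\Lambda^{-k}b$ and $L=N/\Lambda$. Choose a smooth $g_0$ with
$$\|H_0-g_0\|+N^{-k}\|D^kg_0\|\le t'.$$
By (C.1), $\omega(g_0,1/L)\le CTb+2t'$. Lemma A.3(d) and the last assertion of Lemma C.1 then give
$$\|D^rg_0\|\le\beta L^r\quad(1\le r\le k),\qquad\beta:=CT\Lambda^kt'\le CT^2\epsilon.$$

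**A comparison sequence.** We compare $H_l$ with the recursion that has no smoothing and no noise:
$$g_{l+1}=g_l-\tau U_l(g_l).$$
We have $0\le U_l'\le1$ and $|U_l^{(i)}|\le C\epsilon^{1-i}$. By the chain rule, $D^rg_{l+1}$ equals $(1-\tau U_l'(g_l))D^rg_l$ plus finitely many terms bounded by
$$C\tau\epsilon^{1-i}\prod_{a=1}^i\|D^{r_a}g_l\|,\qquad i\ge2,\quad r_1+\dots+r_i=r.$$
The factor $1-\tau U_l'$ lies in $[0,1]$. Since $n\tau=T$ and $\beta/\epsilon\le CT^2$, induction on $r$ gives $\|D^rg_l\|\le CT^C\beta L^r$ for all $l\le n$ and $1\le r\le k$. The chain rule then also gives $\|D^k(U_l(g_l))\|\le CT^C\beta L^k$. By Lemma A.3(a),
$$\|U_l(g_l)-K*U_l(g_l)\|\le CT^Ct'.$$

Subtract the recursion for $g_l$ from (B.3). As $U_i$ is 1-Lipschitz,
$$\|H_l-g_l\|\le CT^Ct'+C_0\tau\sum_{i<l}\|H_i-g_i\|.$$
Gronwall's inequality yields
$$\max_{l\le n}\|H_l-g_l\|\le E:=CT^Ce^{C_0T}t'.\tag{C.6}$$
The constant $C_0$ in the exponent does not depend on $k$. This is why $k$ could be chosen in advance.

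**Decay of the oscillation.** Let $\alpha_l=\operatorname{osc}g_l$. The map $y\mapsto y-\tau U_l(y)$ is non-decreasing, so
$$\alpha_{l+1}=\alpha_l-\tau\{U_l(\max g_l)-U_l(\min g_l)\}\le\alpha_l.$$
In particular $\hat a_j\le a_j+4E$.

The function $\psi_\epsilon$ is odd, and is subadditive on $[0,\infty)$. For $y\in[\min g_l,\max g_l]$ we therefore have
$$\psi_\epsilon(\max g_l-y)-\psi_\epsilon(\min g_l-y)\ge\psi_\epsilon(\alpha_l).$$
By (C.6), every value of $h_{\theta_l}$ is within $E$ of such a $y$. Hence
$$\alpha_{l+1}\le f(\alpha_l)+2\tau E,\qquad f(x):=x-\tau\psi_\epsilon(x).$$
The map $f$ is non-decreasing and 1-Lipschitz. Writing $f^n$ for its $n$-fold iterate, we obtain
$$a_{j+1}=\operatorname{osc}H_n\le f^n(a_j)+(2T+4)E.$$

It remains to check that $f^n\le\phi_j$. On $[0,2\epsilon]$ we have $\psi_\epsilon(x)\ge x/4$, so $f^n(x)\le e^{-T/4}x=\Lambda^{-M-1}x$. If $x>2\epsilon$, then either $f^n(x)\le\epsilon\le x-\epsilon$, or all iterates exceed $\epsilon$. In the latter case the total decrease is at least $T\epsilon/2\ge\epsilon$. ∎

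### C.3 Choice of $\Lambda$

Put $\gamma=\Lambda^{-2M}/32$. We have $e^{C_0T}=\Lambda^{4C_0(M+1)}$, and $T$ is proportional to $\log\Lambda$. By the choice of $k$, every expression of the form $CT^Ce^{C_0T}\Lambda^{-k}$ is at most $\gamma$ once $\Lambda$ is large. We fix $\Lambda_0$ so that (C.2) and (C.5) give
$$E_j\le RP_jN_j^{-m}+\gamma b_j+\sum_{i=j_1}^{j-1}\gamma^{j-i}b_i.\tag{C.7}$$

### C.4 Global phase

In (C.7) use $b_i\le2^{j-i}\epsilon_j$ and $P_jN_j^{-m}=o(\epsilon_j)$. This gives $E_j\le\epsilon_j/4$ for large $j$. By Lemma C.2:

- if $a_j>2\epsilon_j$, then $a_{j+1}\le a_j-\tfrac34\epsilon_j$;
- if $a_j\le2\epsilon_j$, then $a_{j+1}\le\tfrac34\epsilon_j\le2\epsilon_{j+1}$.

Since $\sum_j\epsilon_j=\infty$, the first case cannot persist. There is therefore a deterministic $j_2\le R$ such that
$$a_j\le2\epsilon_j\quad\text{and}\quad\hat a_j\le3\epsilon_j\qquad(j\ge j_2).\tag{C.8}$$

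### C.5 Convergence rate

For $j\ge j_2$, Lemma C.2 gives
$$a_{j+1}\le\Lambda^{-M-1}a_j+E_j,\qquad b_j\le N_j^{-M}+a_j+E_j.\tag{C.9}$$
Suppose $\mu\in(0,m]$ satisfies $P_jN_j^{-m}\le RN_j^{-\mu}$ for all $j\ge j_1$. For a fixed $J$, let $a^*,b^*,E^*$ be the maxima of $N_j^\mu a_j$, $N_j^\mu b_j$ and $N_j^\mu E_j$ over $j_1\le j\le J$. Since $\mu\le M$, (C.9) and (C.7) imply
$$a^*\le R+2\Lambda^ME^*,\qquad b^*\le R+a^*+E^*,\qquad E^*\le R+3\gamma\Lambda^Mb^*.$$
Combining these gives $E^*\le R+9\gamma\Lambda^{2M}E^*=R+\tfrac9{32}E^*$. All three maxima are thus bounded independently of $J$.

First take $\mu=m/2$, which is allowed because $P_j=e^{o(j)}$. Then $b_j$ decays geometrically, so $\sum_j\delta_j\le R$ and $P_j\le R$. We may now take $\mu=m$, and obtain
$$\hat a_j\le a_j+E_j\le RN_j^{-m}.$$
If iteration $s$ belongs to epoch $j\ge2$, then $s\asymp jN_j^d$ and $\log s\asymp j$. Together with (2.2), this proves the uniform form of (5.1). Letting $p\downarrow0$ gives the almost-sure form.

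Finally, let $S$ be the inverse of the flow at the start of epoch $j$. The inverse flows within that epoch are $\Psi_l\circ S$, and (B.2) gives
$$\|\Psi_l\circ S-S\|\le\delta_j,\qquad\|D(\Psi_l\circ S)-DS\|\le\delta_j\|DS\|.$$
As $\sum_j\delta_j<\infty$, the inverse flows and their first derivatives converge uniformly, and $\|D\theta^{(s)}\|$ stays bounded. The limit is therefore injective, and its Jacobian determinant is $\lim q_s=\pi>0$. It is thus a continuously differentiable diffeomorphism of $\mathbb T$. Its inverse is the limit of $\theta^{(s)}$, and transports the uniform distribution to $\pi$. ∎

## D Proof of Theorem 5.5

**Part (a).** Choose disjoint slabs in $\mathbb T$ of widths proportional to $j^{-2}$, all avoiding a point $x_0$. For each large $j$, pack the $j$-th slab with at least $cj^{-2}2^{jd}$ disjoint cubes $Q$ of side $2^{-j}$, with centres $x_Q$. Let $\varphi$ be a smooth function, compactly supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=\|\varphi\|=1$. For independent uniform signs $\sigma_Q$, put
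$$\log\bar\pi(x)=\sum_j\ \sum_{Q\text{ of level }j}\sigma_Q\,2^{-jm}\varphi(2^j(x-x_Q)).$$
The supports are disjoint, so $\log\bar\pi\in C^m$ and $\|\log\bar\pi\|\le1$. In particular $\pi\le e^2<8$.

Realise all draws by rejection sampling from a single sequence of independent uniform proposals, accepting $x$ with probability $q_s(x)/\|q_s\|$. It suffices to consider the event $\|\log(q_s/\pi)\|\to0$. There the conditional probability of acceptance is eventually at least $1/8$. By the strong law for bounded martingale differences, $q_s$ is eventually computed from at most $9B_0s$ proposals.

Let $p_j=\lfloor j2^{jd}/8\rfloor$, and let $V_j$ count the level-$j$ cubes missed by the first $p_j$ proposals. Then
$$\mathbb EV_j\ge cj^{-2}2^{jd}e^{-j/4},$$
which grows exponentially. The events that different cubes are missed are negatively correlated, so $\operatorname{Var}V_j\le\mathbb EV_j$. Chebyshev's inequality and the Borel–Cantelli lemma give $V_j\ge j^2$ eventually, almost surely.

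If $\|\log(q_s/\pi)\|<2^{-jm}/2$, then every level-$j$ cube satisfies
$$\sigma_Q=\operatorname{sign}\{\log q_s(x_Q)-\log q_s(x_0)\}.\tag{D.1}$$
Condition on the proposals, on all auxiliary randomness, and on all signs except those of the $V_j$ missed cubes. This determines every $q_s$ computed from at most $p_j$ proposals. There are at most $p_j+1$ such densities. The conditional probability that one of them satisfies (D.1) on all missed cubes is at most $(p_j+1)2^{-V_j}$.

The numbers $(p_j+1)2^{-j^2}$ are summable. Hence, for $s_j=\lfloor p_j/(9B_0)\rfloor$ and all large $j$,
$$\|\log(q_{s_j}/\pi)\|\ge2^{-jm}/2\ge c\,(\log s_j/s_j)^{m/d}.$$
The claim thus holds almost surely under the joint law of the signs and the method. By Fubini's theorem it holds for some fixed choice of signs.

**Part (b).** Let $\ell$ be the least integer with $\ell^d\ge2s$, and divide $\mathbb T$ into cubes of side $1/\ell$. Take a non-zero smooth $\varphi$, supported as above, with $\int\varphi=0$. For independent uniform signs, put
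$$\bar\pi=\pi=1+c_1\ell^{-m}\sum_Q\sigma_Q\,\varphi(\ell(\cdot-x_Q)).$$
For small $c_1$, independent of $\ell$, we have $\|\log\pi\|_{C^m}\le B$.

At least half of the cubes contain no query in their interior. Given all observations, the signs of these cubes remain uniform. By the triangle inequality, each contributes at least $c_1\ell^{-m-d}\int|\varphi|$ to the conditional mean of $\int|\hat q-\pi|$. Thus $\mathbb E\int|\hat q-\pi|\ge c\ell^{-m}$.

The inequalities of Pinsker and Jensen give $\mathbb E\,\mathrm{KL}(\hat q\|\pi)\ge cs^{-2m/d}$ on average over the signs, and hence for some choice of signs. ∎

## E Proofs of Corollary 5.6 and Theorem 6.1

**Corollary 5.6.** The variables $\pi(Y_i)/q_i(Y_i)-1$ are martingale differences, which gives unbiasedness. For an integer $R$, multiply the $i$-th variable by the indicator of the predictable event
$$\|\pi/q_i-1\|\le R(\log i/i)^{m/d}.$$
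By Azuma's inequality and the Borel–Cantelli lemma, the average of these truncated variables over $s\le i<2s$ is almost surely $O((\log s/s)^{1/2+m/d})$. By Theorem 5.4, almost surely there is an $R$ for which all indicators with $i\ge2$ equal one. ∎

**Theorem 6.1.** We may assume $m\le\min(M,1)$. Lemma B.1 applies in each epoch, because it uses no regularity of the target beyond continuity and positivity. The only change in Appendix C is that, at the end of epoch $j$, the residual acquires an extra term $f_j\circ\theta$. Here $\theta$ is the current flow and
$$f_j=\log\frac{\bar\pi+\eta_{j+1}}{\bar\pi+\eta_j}.$$

We have $\|f_j\|\le\log(\eta_j/\eta_{j+1})\le\eta_j\epsilon_{j+1}=o(\epsilon_j)$. Since $\eta_j\ge1/(1+j)$, we also have $\|f_j\|_{C^m}=O(j)$. Moreover,
$$\|D\theta\|\le R\prod_{i=j_0}^j(1+2\delta_i)=e^{o(j)}.$$
Lemma A.3(c) therefore gives $\mathcal K_r(f_j\circ\theta,L)\le Re^{o(j)}L^{-m}$ for $r\in\{1,k\}$.

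Add this term to (C.3) and (C.4). After iteration, its total contribution is again at most $Re^{o(j)}L^{-m}$. So Lemma C.1 holds with $P_j$ replaced by a factor $e^{o(j)}$. Lemma C.2 holds with an additional $o(\epsilon_j)$ in the bound on $a_{j+1}$. The argument of Section C.4 absorbs this term, and (C.8) follows.

Thus, almost surely, for all large $j$ and all $s$ in epoch $j$,
$$q_s\ge e^{-3\epsilon_j}\,\frac{\bar\pi+\eta_j}{\mathcal Z+\eta_j},\qquad\text{so}\qquad 1\le\sup\frac{\pi}{q_s}\le e^{3\epsilon_j}\Big(1+\frac{\eta_j}{\mathcal Z}\Big).$$
The right side tends to one. The remaining claims follow from $\mathrm{KL}(\pi\|q_s)\le\log\sup\pi/q_s$ and Pinsker's inequality. ∎
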